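# The Price of Timing: K Delays Cost an Additive log log K in Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a timing-as-an-action MDP, an agent pays for each observation and chooses how long, up to $K$ steps, to hold an action before the next one. Treating every delay as a separate action multiplies regret by $\sqrt K$. We show that the true cost of the delays is additive and doubly logarithmic. With $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$, a polynomial-time algorithm has regret
$$H\cdot\mathrm{poly}(S)\cdot\tilde O\big(\sqrt{AT}+A\log\log K\big)$$
over $T$ episodes, with no generative model and no assumption on the dynamics. The hidden factors are polylogarithmic in $S$, $T$ and the effective number of observations per episode. A three-state construction shows that both terms are necessary. The proof rests on two facts about finite Markov chains: their powers admit a low-dimensional feature map that does not depend on the chain, and their relevant time scales can be found by constant-accuracy tests.

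## 1 INTRODUCTION

A clinician who starts a new treatment may not know whether it acts in minutes or in months. A follow-up that comes too early shows nothing, and one that comes too late misses the moment to change course. Every visit has a cost, including those made only to learn when visits should happen.

Zhou et al. (2024) formalized this problem as the *timing-as-an-action* MDP. They observed that delays add no parameters to the model, because the $k$-step transition matrix is a power of the one-step matrix. Their guarantees concern a generative model that samples every state, action and delay. They leave open what delays cost an agent that learns online. Counting parameters does not settle this. One-step errors can grow by a factor of $k$ over $k$ steps, long delays need not identify the one-step matrix, and the agent can experiment only from the states it happens to observe.

In this work, we determine that cost. We give an algorithm whose regret, up to factors polynomial in $S$ and logarithms, is $H(\sqrt{AT}+A\log\log K)$ (Theorem 1). The first term is the rate of an ordinary MDP with $A$ actions. The second is the cost of one binary search over time scales for each action. We prove a matching lower bound (Theorem 2) and extend the upper bound to continuous time (Corollary 1). The dynamics may be periodic, reducible or arbitrarily slow to mix. The polynomial in $S$ is large, and we do not claim that it is tight.

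## 2 ONLINE TIMING-AS-AN-ACTION

**Timing-as-an-action MDP** We use the model of Zhou et al. (2024). There is a set $\mathcal S$ of $S$ states, a set of $A$ actions, and delays $k\in\{1,\dots,K\}$. The one-step transition matrices $P_a$ and rewards $R(s,a)\in[0,1]$ are unknown. The discount $\gamma\in[0,1)$ and the observation cost $C$ are known. Write $H=1/(1-\gamma)$. We assume $0\le C\le H$, so that one observation costs no more than the largest possible total reward.

**Online RL setup** The agent plays a known number $T$ of episodes from a state $s_0$. Discounting is realized as random termination.

> **One call $(a,k)$ from state $s$**
>
> 1. Run $P_a$ for $k$ steps, visiting $X_0=s,X_1,\dots,X_k$.
> 2. Reveal only $X_k$ and $g=-C+\sum_{j<k}\gamma^jR(X_j,a)$.
> 3. Independently, continue from $X_k$ with probability $\gamma^k$. Otherwise end the episode.

**Regret** The expected sum of the $g$'s in an episode is the discounted value of the policy played. With $V^*$ the optimal value function, define
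$$\mathrm{Reg}_T=TV^*(s_0)-\mathbb E\sum_{\text{all calls}}g .$$
Every exploratory observation is charged. Our bounds use
$$N=\frac{H}{\min\{\max(1,C),K\}},\qquad \iota=\log(2SNT),\qquad \operatorname{llog}K=\log_2\log_2(4K).$$
Up to a constant, $N$ bounds the expected number of calls in an optimal episode. It lies in $[1,H]$ and does not increase with $K$. Refining the clock multiplies $H$, $C$ and $K$ by a common factor, which leaves $N$ unchanged once $C\ge1$.

**Notation** For row vectors $\|\cdot\|$ is the $\ell_1$ norm, and for matrices it is the largest $\ell_1$ norm of a row. The point mass at $s$ is $\mathbf 1_s$, and $\lesssim$ hides absolute constants.

## 3 RELATED WORK

Regret bounds for options and semi-MDPs (Fruit and Lazaric, 2017; Drappo et al., 2023) treat extended actions as unrelated. So does a reduction to horizon-free tabular RL (Zhang et al., 2021; Zhou et al., 2026). With $AK$ extended actions, such bounds scale as $\sqrt{AKT}$.

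Nam et al. (2021) give PAC guarantees under observation costs by first observing every step. Reisinger and Tam (2022) study planning with such costs. Ryabchenko and Mou (2025) obtain square-root regret with action-triggered observations, given an accurate feature map estimated from exploratory data. In continuous time, Gao and Zhou (2022) observe every jump, and Treven et al. (2024) assume smooth dynamics and a calibrated statistical model. Zhao et al. (2025) bound regret by an eluder dimension, and their objective does not charge for measurements. We know of no earlier online guarantee for timing-as-an-action MDPs with square-root dependence on $T$ and even polylogarithmic dependence on $K$.

Our structural results have classical relatives. Karpelevich (1951) determined the possible eigenvalues of stochastic matrices. Davies and Simon (2006) and Szehr (2013) bound resolvents in terms of the spectrum, and the contour argument we use comes from the theory of Ritt operators (Nagy and Zemánek, 1999). In continuous time, where there is no periodicity, a first-order smoothness bound is given by the steepest increase property (O'Cinneide, 1999; Yao, 2002). Hazan et al. (2017) use universal features for powers of symmetric matrices.

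The learning algorithm borrows optimistic values for unknown states from R-max (Brafman and Tennenholtz, 2002) and greedy updates from real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019). Its regression weights follow Zhou and Gu (2022), and its variance argument follows the horizon-free literature (Zhang et al., 2021). The new ingredients are Proposition 1 and Lemmas 4 and 5.

## 4 METHODS

### 4.1 A Normalized Bellman Backup

We first fold rewards and termination into one Markov chain. Let $\mathcal Y=\mathcal S\cup\{\top,\bot\}$ and $n=S+2$. If the episode continues, the *outcome* of a call is the next state. Otherwise the agent draws the outcome $\top$ with probability $(g+C)/(H(1-\gamma^k))$, and $\bot$ with the remaining probability.

Let $M_a$ be the stochastic matrix on $\mathcal Y$ in which $\top,\bot$ are absorbing and
$$M_a(s,s')=\gamma P_a(s,s'),\qquad M_a(s,\top)=\frac{R(s,a)}H,\qquad M_a(s,\bot)=\frac{1-R(s,a)}H .$$
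Put $c=C/H$, $\bar c=c/(1-\gamma^K)$ and $c_k=c-\bar c(1-\gamma^k)$. Then $c_k\in[0,1]$ is nonincreasing in $k$, and $c_K=0$. Finally let $w^*(s)=V^*(s)/H+\bar c$, $w^*(\top)=1$ and $w^*(\bot)=0$.

**Lemma 1.** *The outcome of a call has law $x_{s,a,k}=\mathbf 1_sM_a^k$. We have $0\le w^*\le1$ and*
$$w^*(s)=\max_{a,k}\{-c_k+x_{s,a,k}\cdot w^*\}.\tag{1}$$
*If $(s_i,a_i,k_i)$ is the $i$-th call and $Z$ counts the outcomes $\top$, then*
$$\frac{\mathrm{Reg}_T}{H}=\mathbb E\Big[Tw^*(s_0)-Z+\sum_ic_{k_i}\Big]=\mathbb E\sum_i\big[w^*(s_i)+c_{k_i}-x_{s_i,a_i,k_i}\cdot w^*\big].\tag{2}$$

We call the last summand the *gap* of the call. By (1) it is nonnegative.

### 4.2 Learning Algorithm

The algorithm has two parts. Calibration finds the time scales that can be ignored, and regression learns the others. The parameters are
$$\kappa=31n^4,\quad \Lambda=6000n^6,\quad L=n!,\quad J=\lceil NT^2\rceil,\quad \eta=\frac1{100nJ},\quad b=\Big\lceil\log_2\frac{2\Lambda\kappa}{\eta}\Big\rceil .$$
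Note that $b\lesssim\iota$.

#### 4.2.1 Calibration

For $0\le j\le B:=\lfloor\log_2(K/L)\rfloor$, *scale* $j$ consists of the delays in $[L2^j,L2^{j+1})$.

Fix $(s,a)$. For $j<j'$, $\mathrm{Test}(j,j')$ makes $m_0=\lceil2048(n+2\ln J)\rceil$ fresh calls with each of the delays $L2^j$ and $L2^{j'}$. It *passes* if the two empirical outcome laws are within $1/8$ in $\ell_1$. It is *correct* if each is within $1/32$ of the true law. $\mathrm{Test}(j,j)$ passes without any calls.

> **Algorithm 1** Calibration of $(s,a)$
>
> Set $j=b$. While $j\le B$:
> 1. If $\mathrm{Test}(j,B)$ passes, declare $[j,B]$ *quiet* and stop.
> 2. Otherwise bisect between $j$ and $B$ to find $j'$ such that $\mathrm{Test}(j,j')$ passed and $\mathrm{Test}(j,j'+1)$ failed.
> 3. Declare $[j,j']$ quiet and set $j\leftarrow j'+1+2b$.

Bisection keeps one passing and one failing endpoint, so it needs no monotonicity. The procedure is run one call at a time, whenever the agent finds itself at $s$.

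A state is *calibrated* once the procedure has finished for all actions. Let $E$ be the set of calibrated states and $U=\mathcal S\setminus E$. For nonempty $E$, scale $j$ is *pruned* for action $a$ if, for every $s\in E$, some quiet interval of $(s,a)$ contains $[j-4b,j+4b]$. Let $\mathcal K_a(E)$ be the set of delays that lie in no pruned scale. This set grows with $E$.

#### 4.2.2 Regression

Starting from $\tau=1$, partition the delays into consecutive *windows* $\{\tau,\dots,\tau+\lfloor\tau/(2\kappa)\rfloor\}$. For $k=\tau+t$ in the window starting at $\tau$, define $\phi(k)\in\mathbb R^p$, with $p=bn(n+1)/2$, by
$$\phi_{q,\ell,m}(k)=\mathbb 1\{t\equiv\ell \bmod q\}\;m!\binom tm\Big(\frac\kappa\tau\Big)^m,\qquad 0\le\ell<q\le n,\quad 0\le m<b .$$
This coordinate is at most $2^{-m}$, so $\|\phi(k)\|_2^2\le2n$.

A *cell* is a triple (state, action, window). For each cell and each $y\in\mathcal Y$ we store a matrix $\Sigma$ and a vector $f$, initially $\lambda I$ and $0$, where $\lambda=1/(\Lambda^2p)$. For $(s,a,k)$ in the cell, set
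$$\hat x(y)=\phi(k)^\top\Sigma^{-1}f,\qquad r(y)=\beta\|\phi(k)\|_{\Sigma^{-1}}+\eta,\qquad \sigma^2(y)=\max\{\hat x(y),0\}+r(y).$$
Here $\beta=9\beta_0$, with
$$\beta_0^2=p\ln\Big(1+4\sqrt{1+2nJ/(\eta\lambda)}\Big)+\ln(nJ^2)\lesssim pb .$$
Let $\mathcal C(s,a,k)$ be the set of distributions $x$ with $|x(y)-\hat x(y)|\le r(y)$ for all $y$. If there are none, let it contain all distributions. The intervals are *valid* if every $x_{s,a,k}$ satisfies its inequalities.

> **Algorithm 2** Calibrated optimism
>
> Initialize $w=13$ on $\mathcal S$, $w(\top)=1$ and $w(\bot)=0$. At the current state $s$:
> 1. If $J$ calls have already been made, play any action with delay $K$.
> 2. Otherwise, if $s\in U$, make the next call requested by the calibration of $s$.
> 3. Otherwise make a *learning call*:
>    - Choose $a$, $k\in\mathcal K_a(E)$ and $\bar x\in\mathcal C(s,a,k)$ to maximize $-c_k+\bar x\cdot w$.
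>    - Set $w(s)\leftarrow\min\{w(s),\,-c_k+\bar x\cdot w+14\eta\}$.
>    - Play $(a,k)$ and obtain the outcome $y'$.
>    - In this cell, for each $y$, add $\phi(k)\phi(k)^\top/\sigma^2(y)$ to $\Sigma$ and $\phi(k)\mathbb 1\{y'=y\}/\sigma^2(y)$ to $f$. The weights are those computed before the call.

The maximization over $\bar x$ is done by sorting $w$. A call therefore takes $AK\cdot\mathrm{poly}(S,\iota)$ arithmetic operations, and no non-convex likelihood is optimized.

### 4.3 Analysis

All proofs are in Appendix A. The starting point is that every finite Markov chain varies smoothly in time, once its periodic part is separated out. Let $\Omega$ be the set of roots of unity of order at most $n$.

**Proposition 1.** *Let $M$ be any $n\times n$ stochastic matrix, $n\ge3$, and let $\tau\ge1$ be an integer. There are matrices $W_{\omega,m}$ such that, for all integers $t,m\ge0$,*
$$M^{\tau+t}=\sum_{\omega\in\Omega}\sum_{m\ge0}\omega^t\binom tmW_{\omega,m},\qquad\sum_{\omega\in\Omega}\|W_{\omega,m}\|\le\Lambda\,m!\Big(\frac\kappa\tau\Big)^m .$$

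The constants are polynomial in $n$, although the period of $M$ can be superpolynomial and its eigenvectors arbitrarily ill-conditioned.

**Lemma 2.** *(a) For each cell and outcome $y$ there is $\theta$ with $\lambda\|\theta\|_2^2\le1$ and $|x_{s,a,k}(y)-\phi(k)^\top\theta|\le\eta$ throughout the cell.*

*(b) If $L$ divides $t$ and $0\le t\le2^{-b}\tau$, then $\|M_a^{\tau+t}-M_a^\tau\|\le\eta$.*

**Lemma 3.** *With probability at least $1-2/J$, all tests are correct and the intervals are always valid.*

Regression on all windows would give a leading term of order $\sqrt{T\log K}$. Calibration removes this dependence on $K$.

**Lemma 4.** *As long as all tests are correct, the number of calibration calls is $O(S^3\iota A\operatorname{llog}K)$, and each $\mathcal K_a(E)$ meets $O(n^6b)$ windows.*

Pruning uses only the calibrated states. The chain may pass through other states between observations, and those can have time scales of their own. The next lemma shows that this matters only in proportion to the probability of *observing* an uncalibrated state.

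**Lemma 5.** *Suppose all tests are correct and $E\ne\emptyset$. For every $(s,a,k)$ there is $k'\in\mathcal K_a(E)$ with*
$$-c_k+x_{s,a,k}\cdot w^*\le-c_{k'}+x_{s,a,k'}\cdot w^*+12\,x_{s,a,k'}(U)+14\eta .$$

The tests have only constant accuracy, yet the last error term is of order $\eta$. Moreover, each observation of a state in $U$ supplies one calibration call. This is why $K$ enters the regret additively.

**Theorem 1.** *For every timing-as-an-action MDP with $C\le H$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\lesssim H\Big(S^6\iota^{5/2}\sqrt{AT}+S^{12}\iota^5A+S^3\iota\,A\operatorname{llog}K\Big).$$

**Theorem 2.** *Let $S\ge3$, $A\ge2$, $K\ge2$, $H=K$ and $C=H/25$, so that $N\le25$. For every $T$ and every algorithm, some instance has*
$$\mathrm{Reg}_T\gtrsim H\min\big\{T,\ \sqrt{AT}+A\operatorname{llog}K\big\}.$$

Always playing delay $K$ has regret at most $HT$. So fix $S\ge3$ and any bound $N_0\ge25$ on $N$. Up to factors polylogarithmic in $T$, the minimax value of $\mathrm{Reg}_T/H$ is
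$$\min\{T,\ \sqrt{AT}+A\operatorname{llog}K\}.$$

The upper bound carries over to continuous time. Let each action be a Markov jump process with exit rates at most a known $\lambda_{\max}$. A call may have any real duration $t>0$. It reveals $X_t$ and $g=-c+\int_0^te^{-u}R(X_u,a)\,du$, where $c\in(0,1]$, and the episode continues with probability $e^{-t}$.

**Corollary 1.** *In this model there is an algorithm that satisfies the bound of Theorem 1 with $H$ replaced by $1$, $\iota$ by $\log(2ST/c)$, and $K$ by $1+\lambda_{\max}$.*

## 5 DISCUSSION

Zhou et al. (2024) argued that delays should be statistically cheap because they add no parameters. Our results confirm this online and show where it stops. The number of delays leaves the square-root term, but it cannot leave the regret, because each action's time scale has to be found.

Three limitations remain. The exponent of $S$ makes Theorem 1 improve on the naive reduction only when $K$ exceeds a large polynomial in $S$ and $\iota$, and we do not know whether a leading term of $H\sqrt{SAT}$ is attainable. When observations are very cheap, $\iota$ contains $\log H$. Finally, Lemma 5 uses the fact that one action is held between observations, so it does not cover plans that switch actions unobserved.

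## A Proofs for Section 4

We use throughout that
$$1-\gamma^k\le k/H,\qquad \frac1{1-\gamma^K}\le1+\frac HK .\tag{3}$$
The second inequality follows from $\gamma^K\le e^{-K/H}\le(1+K/H)^{-1}$.

### A.1 Proof of Lemma 1

The outcome is $s'\in\mathcal S$ with probability $\gamma^kP_a^k(s,s')$. It is $\top$ with probability
$$\mathbb E[g+C]/H=H^{-1}\sum_{j<k}\gamma^j\,\mathbb E\,R(X_j,a).$$
These are the entries of $\mathbf 1_sM_a^k$.

Dividing the Bellman equation $V^*(s)=\max_{a,k}\mathbb E[g+\gamma^kV^*(X_k)]$ by $H$ and adding $\bar c$ gives (1).

Each episode ends exactly once, so the sum of $1-\gamma^{k_i}$ over an episode has expectation $1$. Hence, over one episode,
$$\mathbb E\sum g/H+\bar c=\mathbb E\Big[Z-\sum_ic_{k_i}\Big].$$
The right side is at most $1$, and it is nonnegative if delay $K$ is always used. This proves $0\le w^*\le1$ and the first equality in (2). The second follows by telescoping $w^*$ along each episode. □

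### A.2 Proofs of Proposition 1 and Lemma 2

Let $\Delta(\alpha)$ be the angular distance from $e^{i\alpha}$ to $\Omega$. Considering the distance from $1$ to a ray gives
$$|1-\rho e^{i\alpha}|\ge|\alpha|/\pi\qquad(\rho\ge0,\ |\alpha|\le\pi).\tag{4}$$

**Lemma 6.** *Every eigenvalue $\mu=\rho e^{i\alpha}$ of $M$ satisfies $\Delta(\alpha)\le\pi n^2(1-\rho)$.*

*Proof.* This is clear for real $\mu$. Otherwise let $\mathcal P\subset\mathbb C$ be the convex hull of the coordinates of a right eigenvector. Since $M$ is stochastic, $\mu\mathcal P\subseteq\mathcal P$. As $\mu$ is not real, $\mathcal P$ is neither a point nor a segment. It is thus a polygon with at most $n$ edges, and we scale it to have perimeter $1$.

Let $h(t)=\max_{z\in\mathcal P}\operatorname{Re}(ze^{-it})$ be its support function. Then $\pi_{\mathcal P}=h+h''$ is the probability measure that places the length of each edge at its normal angle. Write $\hat h(l)=\int_0^{2\pi}h(t)e^{-ilt}dt$, so that $\hat\pi_{\mathcal P}(l)=(1-l^2)\hat h(l)$ and $\hat h(0)=1$.

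The matrix $(\hat\pi_{\mathcal P}(j-j'))_{0\le j,j'\le n}$ has rank at most $n$, so it is not strictly diagonally dominant. Hence $|\hat\pi_{\mathcal P}(l)|\ge1/n$ for some $1\le l\le n$. For this $l$, $|\hat h(l)|\ge1/(nl^2)$.

The inclusion $\mu\mathcal P\subseteq\mathcal P$ says that $h(t)-\rho h(t-\alpha)\ge0$. This function has integral $1-\rho$, which bounds each of its Fourier coefficients. So
$$|\hat h(l)|\,|1-\rho e^{-il\alpha}|\le1-\rho .$$
By (4), $\operatorname{dist}(l\alpha,2\pi\mathbb Z)\le\pi nl^2(1-\rho)$. Dividing by $l$ proves the lemma. □

**Lemma 7.** *If $0<\delta<1$, $|z|\ge1-\delta$, and $z$ is at distance at least $6n^2\delta$ from the spectrum of $M$, then $\|(z-M)^{-1}\|\le12/\delta$.*

*Proof.* Put $\zeta=z/|z|$, $z'=z+(n+1)\delta\zeta$ and $G=n\delta\zeta(z'-M)^{-1}$. Since $|z'|\ge1+n\delta$, the Neumann series gives $\|G\|\le1$.

The point $z'$ is at least $4n^2\delta$ from the spectrum, so the eigenvalues of $G$ have modulus at most $1/(4n)$. By Cayley–Hamilton,
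$$\|G^n\|\le(1+1/(4n))^n-1\le e^{1/4}-1 .$$
Let $G'=(1+1/n)G$. Then $\|G'^{\,n}\|\le0.773$, and $\|G'^{\,j}\|\le e$ for $j<n$. Hence $\|(I-G')^{-1}\|\le en/0.227\le12n$. The lemma follows from $z-M=(z'-M)(I-G')$ and $\|(z'-M)^{-1}\|\le1/(n\delta)$. □

*Proof of Proposition 1.* Consider the closed curve
$$z(\alpha)=(1+1/\tau-u)\,e^{i\alpha},\qquad u=\Delta(\alpha)/(30n^4).$$
It has $1/2\le|z|\le2$ and $|dz|\le3\,d\alpha$. By Lemma 6 it encloses the spectrum.

We claim that $\|(z-M)^{-1}\|\le24\tau$ on the curve. If $u\le1/(2\tau)$, this follows from the Neumann series. Otherwise, suppose that an eigenvalue $\rho e^{i\alpha'}$ is within $6n^2u$ of $z$. Then $1-\rho\le7n^2u$, so $\Delta(\alpha')\le7\pi n^4u$. By (4), the angular distance between $\alpha$ and $\alpha'$ is at most $12\pi n^2u$. This gives
$$30n^4u=\Delta(\alpha)\le(7\pi n^4+12\pi n^2)u<27n^4u,$$
a contradiction. So Lemma 7 applies with $\delta=u$ and proves the claim.

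Let $\Gamma_\omega$ be the part of the curve on which $\omega$ is the point of $\Omega$ nearest to $e^{i\alpha}$. Define
$$W_{\omega,m}=\frac1{2\pi i}\int_{\Gamma_\omega}z^\tau(z/\omega-1)^m(z-M)^{-1}dz .$$
The expansion follows from Cauchy's formula for $M^{\tau+t}$ and the identity $z^t=\omega^t\sum_m\binom tm(z/\omega-1)^m$.

On $\Gamma_\omega$ put $v=\tau u$. Then $|z|^\tau\le e^{1-v}$ and $|z/\omega-1|\le1/\tau+u+\Delta(\alpha)\le\kappa(1+v)/\tau$. Integrating on both sides of $\omega$,
$$\|W_{\omega,m}\|\le\frac{2}{2\pi}\cdot24\tau\cdot3\cdot\frac{30n^4}\tau\Big(\frac\kappa\tau\Big)^m\int_0^\infty e^{1-v}(1+v)^mdv\le6000n^4\,m!\Big(\frac\kappa\tau\Big)^m,$$
because the integral is at most $e^2m!$. Finally $|\Omega|\le n^2$. □

*Proof of Lemma 2.* For (a), apply Proposition 1 to $M_a$ at the start $\tau$ of the window, and set
$$\theta_{q,\ell,m}=\frac{(\tau/\kappa)^m}{m!}\operatorname{Re}\sum_{\omega\text{ of order }q}\omega^\ell\,W_{\omega,m}(s,y).$$
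Each coordinate has modulus at most $\Lambda$. The omitted terms $m\ge b$ contribute at most $\Lambda\sum_{m\ge b}2^{-m}\le\eta$.

For (b), $\omega^t=1$ for all $\omega\in\Omega$, and $\sum_\omega W_{\omega,0}=M_a^\tau$. The difference is therefore at most $\Lambda\sum_{m\ge1}(\kappa2^{-b})^m\le2\Lambda\kappa2^{-b}\le\eta$. □

### A.3 Proof of Lemma 3

**Tests** At most $J$ batches of $m_0$ samples are started. By Hoeffding's inequality and a union bound over subsets of $\mathcal Y$, a batch has error above $1/32$ with probability at most $2^ne^{-m_0/2048}\le J^{-2}$. So all tests are correct with probability at least $1-1/J$.

**Intervals** In an unused cell the intervals are valid by Lemma 2(a). We take a union bound over used cells in order of first use, which avoids any dependence on $K$.

Fix $j\le J$ and $y\in\mathcal Y$, and consider the learning calls $i$ in the $j$-th cell used. Whether a call belongs to this cell is known before its outcome $y_i$. Write $\phi_i$, $\sigma_i^2$ and $x_i$ for its features, weight and probability of $y$, and let $\xi_i=\mathbb 1\{y_i=y\}-x_i$. We always have $\lambda I\preceq\Sigma\preceq\lambda'I$, where $\lambda'=\lambda+2nJ/\eta$.

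Take a $\beta_0/(2\sqrt{\lambda'})$-net of the Euclidean ball of radius $\beta_0/\sqrt\lambda$, of size at most $(1+4\sqrt{\lambda'/\lambda})^p$. For $u$ in the net, let $\alpha_i=u^\top\phi_i/\sigma_i^2$ if this has modulus at most $1$ and $\sigma_i^2\ge x_i$. Otherwise let $\alpha_i=0$.

Since $e^t\le1+t+t^2$ on $[-1,1]$, the process $\exp\sum_i(\alpha_i\xi_i-\alpha_i^2\sigma_i^2)$ is a supermartingale. By Ville's inequality and the choice of $\beta_0$, with probability at least $1-1/J$,
$$\sum_i\alpha_i\xi_i\le\sum_i\alpha_i^2\sigma_i^2+\beta_0^2\tag{5}$$
at all times and for all $j$, $y$ and $u$.

Assume (5) and, inductively, that the earlier intervals were valid. Then $\sigma_i^2\ge x_i$. Let $\Sigma$ be the current matrix and $Y=\sum_i\phi_i\xi_i/\sigma_i^2$. If $Y\ne0$, choose $u$ in the net within $\Sigma$-distance $\beta_0/2$ of $\beta_0\Sigma^{-1}Y/\|Y\|_{\Sigma^{-1}}$. Then
$$u^\top Y\ge\tfrac12\beta_0\|Y\|_{\Sigma^{-1}},\qquad\|u\|_\Sigma\le\tfrac32\beta_0 .$$
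Since $\Sigma$ only increases, $|u^\top\phi_i|\le\beta\|\phi_i\|_{\Sigma^{-1}}\le\sigma_i^2$. So $\alpha_i=u^\top\phi_i/\sigma_i^2$ for every $i$, and (5) gives $u^\top Y\le\|u\|_\Sigma^2+\beta_0^2$. Hence $\|Y\|_{\Sigma^{-1}}\le6.5\beta_0$.

With $\theta$ from Lemma 2 and $\delta_i=x_i-\phi_i^\top\theta$,
$$f-\Sigma\theta=Y+\sum_i\phi_i\delta_i/\sigma_i^2-\lambda\theta .$$
In the $\Sigma^{-1}$ norm, the second term is at most $(\sum_i\delta_i^2/\sigma_i^2)^{1/2}\le\sqrt{J\eta}\le1$ by Cauchy–Schwarz, and the third is at most $1$. So $\|\Sigma^{-1}f-\theta\|_\Sigma\le\beta$, and the current intervals are valid. □

### A.4 Proofs of Lemma 4 and Lemma 5

Fix an action and write $M=M_a$, $\Pi_j=M^{L2^j}$ and $D[j,j']=\Pi_j-\Pi_{j'}$ for $0\le j\le j'$. These matrices commute, and $\|D[j,j']\|\le2$.

If a correct $\mathrm{Test}(j,j')$ at $s$ passes, then $\|\mathbf 1_sD[j,j']\|\le3/16$. If it fails, this norm exceeds $1/16$. The next lemma says that the matrices $D$ act as band-pass filters on time scales.

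**Lemma 8.** *(a) If $[j-b,j'+b]\subseteq[l,l']$, then $\|D[j,j']D[l,l']-D[j,j']\|\le4\eta$.*

*(b) If $j'+b\le l$, then $\|D[j,j']D[l,l']\|\le4\eta$.*

*Proof.* By Lemma 2(b), $\|\Pi_i\Pi_{i'}-\Pi_{i'}\|\le\eta$ whenever $i'\ge i+b$. Apply this to the four terms of each product. □

*Proof of Lemma 4.* Suppose that $n+1$ rounds of Algorithm 1 complete step 2. Their final failed tests give intervals $[j_i,j_i']$, $0\le i\le n$, with
$$j_0\ge b,\qquad j_{i+1}\ge j_i'+2b,\qquad\|D_i\|>1/16,\quad\text{where }D_i=D[j_i,j_i'].$$
Polynomials in $M$ span a space of dimension at most $n$. So $\sum_l\alpha_lD_l=0$ for some coefficients with $\max_l|\alpha_l|=|\alpha_i|=1$.

Multiply this relation by $D[j_i-b,j_i'+b]$. By Lemma 8, this preserves $D_i$ and annihilates the other terms, each up to $4\eta$. Thus $\|D_i\|\le4(n+1)\eta<1/16$, a contradiction.

Each pair $(s,a)$ therefore has at most $n+1$ rounds. A round uses $O(\operatorname{llog}K)$ tests, each of $2m_0\lesssim S\iota$ calls. This proves the first claim.

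For $s\in E$, at most $(2n+1)b$ scales lie outside its quiet intervals. At most $8b(n+1)$ scales lie in a quiet interval at distance less than $4b$ from one of its ends. Hence at most $13n^2b$ scales are not pruned.

The delays below $L$ lie in at most $n^2$ further ranges of the form $[t,2t)$. Consecutive window starts have ratio greater than $1+1/(2\kappa)$, so each such range, and each scale, meets at most $2\kappa+1$ windows. □

*Proof of Lemma 5.* We may assume that $k$ lies in a pruned scale $j$. Let $[l,l']$ be the intersection, over the states of $E$, of the quiet intervals containing $j$. Put $j_-=l+2b$ and $j_+=l'-2b$, so that $j_-+2b\le j\le j_+-2b$.

Scale $j_-$ is not pruned. Indeed, for some state in $E$ the only quiet interval containing $j_-$ begins at $l>j_--4b$. Likewise $j_+$ is not pruned. So the delays
$$k_\pm=(k\bmod L)+L2^{j_\pm}$$
belong to $\mathcal K_a(E)$. Write $x_\pm=x_{s,a,k_\pm}$, $v=x_--x_+$ and $u=\max\{x_-(U),x_+(U)\}$.

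**The endpoints are close.** Let $D=D[j_--b,j_++b]$. For $s'\in E$, apply Lemma 8(a) with the quiet interval of $s'$ as the outer interval. This gives
$$\|\mathbf 1_{s'}D\|\le2\cdot\tfrac3{16}+4\eta\le\tfrac12 .$$
The rows of $D$ at $\top$ and $\bot$ vanish, and its rows in $U$ have norm at most $2$.

Since $v=\mathbf 1_sM^{k\bmod L}D[j_-,j_+]$, Lemma 8(a) also gives $\|v-vD\|\le4\eta$. Therefore $\|v\|\le\frac12\|v\|+4u+4\eta$, that is,
$$\|v\|\le8u+8\eta.\tag{6}$$

**The delay $k$ is close to both.** We have $x_{s,a,k}=(x_++v)M^{k-k_-}$. The exponent is a multiple of $L$, and $k\le2^{-b}k_+$. So Lemma 2(b) gives $\|x_{s,a,k}-x_+\|\le\|v\|+\eta$. Since $0\le w^*\le1$, for both signs
$$x_{s,a,k}\cdot w^*\le x_\pm\cdot w^*+\|v\|+\eta/2 .$$

**The costs are close.** We have $c_{k_+}\le c_k$. Also $\gamma^{k_-}-\gamma^k\le\gamma^{k_-}-\gamma^{k_+}=v(\mathcal S)\le\|v\|/2$. By (3),
$$c_{k_-}-c_k\le(\gamma^{k_-}-\gamma^k)(1+H/K)\le\|v\|/2+k/K\le\|v\|/2+\eta .$$

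Let $k'\in\{k_-,k_+\}$ attain the maximum in $u$. By (6), replacing $k$ with $k'$ loses at most $\frac32(\|v\|+\eta)\le12u+14\eta$. □

### A.5 Proof of Theorem 1

Call $i$ is *regular* if $i\le J$ and, before it is made, all tests have been correct and all intervals valid. The regular calls are $1,\dots,\nu$. The event $\{i\le\nu\}$ is determined before call $i$. All sums below are over regular calls.

Write $x_i=x_{s_i,a_i,k_i}$, let $y_i$ be the outcome, and let $w_i$ be the table $w$ before the update at call $i$.

**Optimism** We show by induction that $w^*\le w_i\le13$ for $i\le\nu+1$. The table never increases, and it equals $13\ge w^*+12$ on $U$.

At a learning call, apply Lemma 5 to a maximizer $(a,k)$ in (1). The resulting law $x=x_{s_i,a,k'}$ lies in its confidence set, and
$$-c_{k'}+x\cdot w_i\ge-c_{k'}+x\cdot w^*+12x(U)\ge w^*(s_i)-14\eta .$$
So the update keeps $w(s_i)\ge w^*(s_i)$. In particular, the decrements $d_i=w_i(s_i)-w_{i+1}(s_i)$ sum to at most $13S$.

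**Reduction to Bellman errors** Define
$$\varepsilon_i=\big(w_i(s_i)+c_{k_i}-x_i\cdot w_i\big)_+,\qquad\mathcal E=\mathbb E\sum_i\varepsilon_i+13(S+1).$$
Let $T'$ count the episodes begun by regular calls, and $Z'$ the outcomes $\top$ of regular calls. At most one episode is cut short at $\nu$. Telescoping within episodes gives
$$\sum_i[w_i(s_i)-w_i(y_i)]\ge T'w^*(s_0)-Z'-13-\sum_id_i .$$
Taking expectations,
$$\mathbb E\Big[T'w^*(s_0)-Z'+\sum_ic_{k_i}\Big]\le\mathcal E.\tag{7}$$

In particular $\mathbb E\sum_ic_{k_i}\le\mathcal E+T$. If $C>1$, summing $c=c_{k_i}+\bar c(1-\gamma^{k_i})$ and using (3) gives
$$\mathbb E\nu\le\frac{\mathcal E+T}c+\frac T{1-\gamma^K}\le N(\mathcal E+3T).$$
If $C\le1$, the final bound still holds, because $\mathbb E\nu\le HT=NT$. Markov's inequality yields $T\Pr(\nu=J)\le\mathcal E+3$.

On the event of Lemma 3, either all calls are regular or $\nu=J$. Calls after the $J$-th have $c_k=0$. So (2) and (7) give
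$$\mathrm{Reg}_T/H\le\mathcal E+T\Pr(\nu=J)+(T+J)\cdot2/J\le2\mathcal E+7.\tag{8}$$

**Total variance** Let $v_i=x_i\cdot w_i^2-(x_i\cdot w_i)^2$. Since $c_{k_i}\ge0$ and $0\le w_i\le13$,
$$w_i(s_i)^2-(x_i\cdot w_i)^2\le26\varepsilon_i .$$
Telescoping as before, $\sum_i[w_i(y_i)^2-w_i(s_i)^2]\le T+169+26\sum_id_i$. Adding these and taking expectations,
$$\mathbb E\sum_iv_i\le T+26\mathcal E.\tag{9}$$

**Total width** For a learning call, put $\psi_i(y)=\min\{1,r(y)^2/\sigma^2(y)\}$ and $\psi_i=\sum_y\psi_i(y)$.

Validity gives $\sigma^2(y)\le x_i(y)+2r(y)$. If $\psi_i(y)<1$, then $r(y)^2\le\psi_i(y)(x_i(y)+2r(y))$, and so $r(y)\le\sqrt{\psi_i(y)x_i(y)}+2\psi_i(y)$. Therefore
$$|\bar x_i(y)-x_i(y)|\le2\sqrt{\psi_i(y)x_i(y)}+4\psi_i(y),$$
which is also trivially true when $\psi_i(y)=1$. Both $\bar x_i$ and $x_i$ are distributions, so we may center $w_i$ at $x_i\cdot w_i$. Cauchy–Schwarz then gives
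$$|(\bar x_i-x_i)\cdot w_i|\le2\sqrt{\psi_iv_i}+52\psi_i.\tag{10}$$

Since $\sigma^2(y)\ge\eta$,
$$\psi_i(y)\le2\beta^2\min\{1,\|\phi(k_i)/\sigma(y)\|_{\Sigma^{-1}}^2\}+2\eta .$$
We apply the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). For at most $J$ vectors $z_i\in\mathbb R^p$ with $\|z_i\|_2^2\le\rho$ and $\Sigma_i=\lambda I+\sum_{l<i}z_lz_l^\top$, it states that
$$\sum_i\min\{1,\|z_i\|^2_{\Sigma_i^{-1}}\}\le2p\ln\big(1+J\rho/(p\lambda)\big).$$
Here $\rho=2n/\eta$, so this is $O(pb)$ for each cell and outcome.

The sets $\mathcal K_a(E)$ only grow. By Lemma 4, regular learning calls therefore use $O(An^7b)$ cells in total. Summing over these calls, we get the deterministic bound
$$\sum_i\psi_i\le\Psi,\qquad\Psi\lesssim An^7b\cdot n\cdot\beta^2pb\lesssim AS^{12}\iota^5.\tag{11}$$

**Conclusion** A calibration call has $\varepsilon_i\le14$. For a learning call, the update rule gives
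$$\varepsilon_i\le d_i+14\eta+|(\bar x_i-x_i)\cdot w_i| .$$
Combining Lemma 4, (9)–(11) and Cauchy–Schwarz,
$$\mathcal E\le O(S^3\iota A\operatorname{llog}K)+2\sqrt{\Psi(T+26\mathcal E)}+52\Psi .$$
Now $\mathcal E$ is finite and $2\sqrt{26\Psi\mathcal E}\le\mathcal E/2+52\Psi$. Hence
$$\mathcal E\lesssim\sqrt{\Psi T}+\Psi+S^3\iota A\operatorname{llog}K,$$
and (8) completes the proof. □

### A.6 Proof of Theorem 2

We use three states $s_0,s_1,s_2$ and make any others unreachable. Here $c=1/25$ and $\gamma^K\in[1/4,1/e]$.

**The term $\sqrt{AT}$** Let action $a$ move $s_0$ in one step to $s_1$ with probability $p_a$, and otherwise to $s_2$. Both are absorbing. The reward is $1$ at $s_1$ and $0$ elsewhere.

An episode reveals one Bernoulli sample for its first action $a$. That call has gap at least $\gamma(\max_{a'}p_{a'}-p_a)$, and $\gamma\ge1/2$. Bernoulli bandits with $A\ge2$ arms have minimax regret $\Omega(\min\{T,\sqrt{AT}\})$ (Auer et al., 2002, Theorem 5.1). So some instance has
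$$\mathrm{Reg}_T\gtrsim H\min\{T,\sqrt{AT}\}.\tag{12}$$

**The term $A\operatorname{llog}K$** Let $B'=\lfloor\log_2K\rfloor$ and $d=\lfloor\log_2B'\rfloor-3$, and suppose $d\ge1$. We draw a random instance.

Action $A$ never changes the state and pays $1$ at $s_1$. All other rewards are zero. Each action $a<A$ has an independent rate $\rho_a$, uniform on $\{2^{-1},\dots,2^{-B'}\}$. One such action $a^*$ is chosen uniformly and independently. In one step:

- $a^*$ moves $s_0$ to $s_1$, and $s_1$ to $s_2$, each with probability $\rho_{a^*}$;
- any other $a<A$ moves $s_0$ to $s_2$ with probability $\rho_a$;
- in all remaining cases the state does not change.

Clearly $w^*(s_1)=1$ and $w^*(s_2)=0$. Playing $a^*$ with delay $1/\rho_{a^*}$ shows that $w^*(s_0)\ge1/(4e)-c\ge c$. Suppose a call from $s_0$ reveals $s_1$ with probability $q$. Its gap is at least
$$w^*(s_0)(1-\gamma^k)+c(\gamma^k-\gamma^K)-q\ge c(1-\gamma^K)-q\ge1/40-q .$$

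Let $m=\min\{T,\lfloor(A-1)d/2\rfloor\}$. At least $m$ calls are made from $s_0$. Let $F$ be the event that one of the first $m$ reveals $s_1$. Sum the gaps of these calls, stopping at the first that reveals $s_1$. The corresponding $q$'s have expected sum $\Pr(F)\le1$. So, on average over instances,
$$\mathrm{Reg}_T/H\ge m(1-\Pr(F))/40-1.\tag{13}$$
We show that $\Pr(F)\le3/4$ by splitting $F$ into two cases.

*Case 1: $s_1$ is first revealed by one of the first $d$ calls of $a^*$ from $s_0$.* Condition on $a^*$, the agent's random seed, and the variables that generate terminations and the responses to other actions. Until $s_1$ appears, the run is determined by the earlier responses, $s_0$ or $s_2$, to these calls of $a^*$. So the first $d$ such calls follow a binary decision tree with fewer than $2^d$ nodes, and this tree does not depend on $\rho_{a^*}$.

A node with delay $k$ reveals $s_1$ with probability $k\rho(1-\rho)^{k-1}$, where $\rho=\rho_{a^*}$. This is at most $2\int_{\rho/2}^\rho k(1-t)^{k-1}dt$, so its average over $\rho$ is at most $2/B'$. Case 1 therefore has probability at most $2^{d+1}/B'\le1/4$.

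*Case 2: $F$ occurs and Case 1 does not.* Consider the null instance in which $a^*$ also moves $s_0$ directly to $s_2$. A call of $a^*$ stays at $s_0$ with the same probability in both instances. We can thus couple the two runs so that they agree until $s_1$ is first revealed.

In Case 2, the null run uses $a^*$ more than $d$ times among its first $m$ calls from $s_0$. The null run is independent of $a^*$, so the expected count is at most $m/(A-1)\le d/2$. Case 2 therefore has probability at most $1/2$.

By (13), some instance has $\mathrm{Reg}_T/H\ge m/160-1$. Put $m=0$ if $d<1$. In all cases,
$$\min\{T,A\operatorname{llog}K\}\lesssim m+\min\{T,A\},\qquad1\le\min\{T,A\}\le\min\{T,\sqrt{AT}\}.$$
Together with (12), this proves the theorem. □

### A.7 Proof of Corollary 1

Let $\zeta=c/(2T)$, $h=\zeta/(1+\lambda_{\max})$ and $K=\lceil\ln(1/\zeta)/h\rceil$. Restrict the durations to $h,2h,\dots,Kh$.

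Form outcomes as in Section 4.1, drawing $\top$ at termination with probability $(g+c)/(1-e^{-t})$. Their law is $\mathbf 1_se^{tG_a}$, where $G_a$ is the generator of action $a$ with added jumps to $\top$ and $\bot$ at rates $R$ and $1-R$.

The proof of Theorem 1 uses only (1), (2), and that the outcome laws are powers of a stochastic matrix that keeps $\top,\bot$ absorbing and leaves mass $\gamma^k$ on $\mathcal S$. It therefore applies with $M_a=e^{hG_a}$, $\gamma=e^{-h}$, $C=cH$, and all payoffs divided by $H$. Since $\gamma^K\le\zeta\le1/2$, (3) gives $H/K\le2$, so $N\le2/c$. Also $\operatorname{llog}K\lesssim\operatorname{llog}(1+\lambda_{\max})+\iota$. This gives the stated bound against the best restricted policy.

It remains to bound the loss from the restriction. The optimal value is at least $-c$, so a policy within $1/T$ of optimal makes at most $3/c$ calls in expectation. Rounding a duration up to the grid and capping it at $Kh$ changes the outcome law by at most $\zeta$ in total variation.

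A restricted policy can imitate the near-optimal one under a maximal coupling, and use duration $Kh$ after the first discrepancy. A discrepancy has probability at most $3\zeta/c$ and costs at most $1+2c\le3$ in expectation. The restriction thus loses at most $1/T+9\zeta/c\le6/T$ per episode. □
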